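# On the Quadratic Cost of Small Weights in Depth-2 Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural gate with exponentially large weights can be replaced by a depth-2 circuit with polynomially large weights. The number of gates needed has been open since the early 1990s, even for the COMPARISON of two $n$-bit integers, where the known bounds were $\Omega(n/\log n)$ and $O(n^3/\log n)$. We prove that the answer for COMPARISON is $n^2$, up to polylogarithmic factors. More generally, if the first-layer weights are at most $W$, with $\sqrt n\le W\le 2^n$, the optimal size is $(n/\log W)^2$ up to such factors. To our knowledge, this is the first superlinear lower bound on the cost of simulating one threshold gate by a depth-2 circuit with polynomial weights. It holds for every activation function. The proof combines the pigeonhole argument behind Siegel's Lemma with information theory and polynomial approximation.

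We also give explicit COMPARISON circuits of size $O(n^{2+\epsilon})$, and we show that size $O(n^{5/2})$ is possible with all weights in $\{-1,0,1\}$. Finally, every threshold function has a small-weight depth-2 circuit of size $O(n^{5/2})$. The previous bound was $\tilde O(n^5)$.

## I. Introduction

Two binary integers are ordered by the first position in which they differ. Write $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$ with the **most significant bit first**, and put $z_i=x_i-y_i$. The COMPARISON function is

$$\mathrm{COMP}(X,Y)=\mathbb 1\{X\ge Y\}=\mathbb 1\Big\{\sum_{i=1}^n 2^{n-i}z_i\ge 0\Big\}.$$

Consider the case $n=3$. The first nonzero entry of $z$ equals

$$z_1+z_2\,\mathbb 1\{z_1=0\}+z_3\,\mathbb 1\{2z_1+z_2=0\}.$$

Each equation tests whether a prefix of $z$ vanishes, and the coefficients grow exponentially with the length of the prefix. Suppose that we replace the last equation by $z_1+z_2=0$. Then $z=(-1,1,1)$ raises a *false alarm*: the equation holds on a nonzero prefix, and the sum is no longer negative. We can outvote the false alarm by spending two equations on each prefix:

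$$2z_1+2z_2\,\mathbb 1\{z_1=0\}+z_3\big(\mathbb 1\{z_1+z_2=0\}+\mathbb 1\{z_1-z_2=0\}\big).$$

With small coefficients, a prefix of length $l$ needs nearly $l$ equations, so this method leads to nearly $n^2$ equations or more. Are $n^2$ equations enough? Could a different circuit share its gates among the prefixes and use far fewer? What happens for weights other than the powers of two?

We call a quantity "small" if it is polynomially bounded in $n$. Logarithms are in base 2, and $[x]_p\in\{0,\dots,p-1\}$ is the residue of $x$ modulo $p$.

### A. Threshold Functions and Depth-2 Circuits

A *threshold function* has the form $\mathbb 1\{w^TX\ge\theta\}$. A *depth-2 circuit* computes

$$\mathbb 1\Big\{c_0+\sum_{j=1}^s c_j\,\mathbb 1\{a_j^TX\ge\theta_j\}\ge0\Big\},$$

where all parameters are integers. Its *size* is $s$, its *weight size* is $W=\max_j\|a_j\|_\infty$, and its *top weight* is $U=\sum_{j\ge1}|c_j|$. The biases are unrestricted.

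Siu and Bruck [16] showed that COMP has depth-2 circuits with $s$, $W$ and $U$ all small, and Alon and Bruck [1] gave explicit ones. Goldmann, Håstad and Razborov [6] extended the existence result to every threshold function. Explicit and successively smaller circuits followed [7], [9], [2]. The best sizes that we know of are those of Amano and Maruoka [2]: $O(n^3/\log n)$ for COMP and $\tilde O(n^5)$ in general. Kilic, Sima and Bruck [11] reduced the weight size for COMP from $O(n^2)$ to $O(n)$ at the same circuit size, and asked whether their approach extends to general threshold functions.

### B. Lower Bounds on the Circuit Size

Roychowdhury, Orlitsky and Siu [15] proved that COMP needs $\Omega(n/\log n)$ small-weight gates at any depth. For EQUALITY, the same bound is attained in depth 2 with ternary weights [11].

The usual methods do not give a superlinear bound for COMP. Its communication complexity is only linear. It also has a depth-3 circuit with $O(n)$ gates and ternary weights: compare the individual bits, and then take an OR of ANDs. Stronger depth-2 bounds are known for functions that are not threshold functions. Examples are inner product when the weights are small [8], and Andreev's function [10] and a function in $\mathrm{E}^{\mathrm{NP}}$ [5] when the weights are arbitrary.

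Our proof uses three known ideas. The first is the pigeonhole principle behind Siegel's Lemma, which is applied to EQUALITY in [11]. The second is that a short message carries little information about a random position, as in the communication bounds for comparison [4], [17]. The third is Beigel's doubling argument for ODD-MAX-BIT [3]. We will also approximate gates by low-degree polynomials after a restriction, a step that has an analogue for sigmoid gates in [12]. The new parts are a lemma that hides the outcome of a comparison from almost all gates, with very small error, and an induction that turns the remaining gates against the circuit.

### C. Prefix Extensions of EQ Matrices

An *EQ matrix* is an integer matrix with no nonzero kernel vector in $\{-1,0,1\}^n$ [11]. The COMP circuit of [11] uses a matrix in which every selection of sufficiently many rows is an EQ matrix. This bounds the false alarms of each prefix separately. We bound their total instead, which saves a factor of about $n$. Write $z_{\le l}=(z_1,\dots,z_l)$.

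**Definition 1.** A *prefix EQ (PEQ) matrix* with step $q$ and multiplicity $t$ has rows $a_{l,k}\in\mathbb Z^l$, for $l\in\{0,q,2q,\dots\}$ with $l<n$ and for $1\le k\le t$, with the following property. For every $z\in\{-1,0,1\}^n$, fewer than $t$ pairs $(l,k)$ satisfy both $z_{\le l}\ne0$ and $a_{l,k}^Tz_{\le l}=0$. Such pairs are the *false alarms* of $z$.

Our contributions are as follows.

- In Section II, we construct PEQ matrices with small entries and linear or nearly linear multiplicity. We also give a variant for constant alphabets.
- In Section III, we prove the main result. A sum of $s$ arbitrary functions of integer linear forms can compute COMP only if $s=\Omega\big(n^2/(\log^2(nW+1)\log^{12}U)\big)$.
- In Section IV, we deduce that the optimal depth-2 size of COMP is $(n/\log W)^2$, **up to polylogarithmic factors**, for all $\sqrt n\le W\le2^n$. We also treat arbitrary threshold functions and networks with real weights. Table I lists the bounds.

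**Table I. Depth-2 Circuits with Small Top Weight**

| Function | Size (this work) | Weight size | Constructive | Previous size |
|---|---|---|---|---|
| COMP, lower bound | $\Omega(n^2/\log^{14}n)$ | $n^{O(1)}$ | – | $\Omega(n/\log n)$ [15] |
| COMP | $O(n^2/\log^2n)$ | $O(n^4)$ | No | $O(n^3/\log n)$ [2] |
| COMP | $O(n^2)$ | $O(\sqrt n)$ | No | $O(n^3/\log n)$ with $W=O(n)$ [11] |
| COMP | $O(n^{5/2})$ | $1$ | No | polynomial, explicit [1] |
| COMP | $O(n^{2+\epsilon})$ | $n^{O(1/\epsilon)}$ | Yes | $O(n^3/\log n)$, explicit [2] |
| Any threshold function | $O(n^{5/2})$ | $O(n^3)$ | No | $\tilde O(n^5)$, explicit [2] |

## II. Constructions with Few False Alarms

When the alphabet is polynomially large, independent random rows are enough.

**Theorem 1.** *For all integers $q\ge1$ and $M\ge8n^2$, there is a PEQ matrix with step $q$, multiplicity $t=\lceil4n/\log M\rceil$ and entries in $\{1,\dots,M\}$.*

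*Proof.* Choose the entries independently and uniformly, and fix $z$. There are at most $nt$ rows. Each is a false alarm with probability at most $1/M$, independently of the others. The probability of $t$ or more false alarms is therefore at most

$$\binom{nt}{t}M^{-t}\le(en/M)^t\le M^{-t/2}\le4^{-n}.$$

A union bound over the $3^n$ vectors $z$ finishes the proof. ∎

Residues of the powers of two, as used in [2], give an explicit matrix. We cut each prefix into a few intervals so that different prefixes share most of their intervals.

**Theorem 2.** *For every fixed integer $r\ge1$, a PEQ matrix with step 1, multiplicity $O(n^{1+1/r})$ and entries at most $n^{O(r)}$ can be computed in polynomial time.*

*Proof.* Let $b=\lceil n^{1/r}\rceil$ and $t=rbn$. For $0\le l<n$ and $0\le i\le r$, let $l_i$ be $l$ rounded down to a multiple of $b^{r-i}$. Then $l_0=0$ and $l_r=l$, so the intervals $I_{l,i}=(l_{i-1},l_i]$ partition $\{1,\dots,l\}$.

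Assign the first $nt$ primes to the pairs $(l,k)$, one to each, and let $P=O(nt\log(nt))$ be the largest. If $(l,k)$ has the prime $p$, let the entry of $a_{l,k}$ at a position $j\in I_{l,i}$ be $(nP)^{i-1}[2^j]_p$. Then

$$a_{l,k}^Tz_{\le l}=\sum_{i=1}^r(nP)^{i-1}S_i,\qquad S_i=\sum_{j\in I_{l,i}}[2^j]_p\,z_j .$$

Since $|S_i|<nP$, the left side vanishes only if every $S_i$ does.

Let $j_0$ be the first nonzero position of $z$. If $(l,k)$ is a false alarm, then some interval $I=I_{l,i}$ contains $j_0$, and $p$ divides $\sum_{j\in I}2^jz_j$. This integer is nonzero and has absolute value below $2^{n+1}$, so it has at most $n$ prime divisors.

For each $i$, the condition $j_0\in I_{l,i}$ determines $l_{i-1}$ and leaves at most $b-1$ values for $l_i$. Hence at most $r(b-1)$ different intervals occur, and there are at most $r(b-1)n<t$ false alarms. ∎

Over a constant alphabet, random rows raise too many false alarms. We make them cancel by using the signed test

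$$\psi(u)=\mathbb 1\{u=0\}-\mathbb 1\{u=1\}.$$

**Theorem 3.** *For every integer $W\ge1$, there are $t=O(n+n^{3/2}/W)$ and rows $a_{l,k}\in\{-W,\dots,W\}^l$ such that, for every nonzero $z\in\{-1,0,1\}^n$, the sum*

$$\sum_{l=0}^{n-1}\sum_{k=1}^t z_{l+1}\,\psi(a_{l,k}^Tz_{\le l})\tag{1}$$

*is nonzero and has the sign of the first nonzero entry of $z$.*

*Proof.* Choose the entries independently and uniformly, and fix $z$. The first nonzero entry contributes $t$ times its sign. For $m\ge1$, the $(m+1)$-th nonzero entry contributes $t$ terms distributed as $\pm\psi(S_m)$, where $S_m$ is a sum of $m$ independent uniform elements of $\{-W,\dots,W\}$. All these terms are independent. Let $E$ be their total over $m\ge1$. We need $|E|<t$.

The law of $S_m$ is symmetric and log-concave, so it is largest at 0. Thus $\mathbb E\psi(S_m)\ge0$. Also, $\mathbb E\psi(S_1)=0$. If $D(\xi)$ is the characteristic function of $S_1$, then

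$$\mathbb E\psi(S_m)=\frac1{2\pi}\int_{-\pi}^{\pi}(1-\cos\xi)D(\xi)^m\,d\xi,
\qquad 1-D(\xi)\ge\frac{2(1-\cos\xi)}{2W+1}.$$

For odd $m'$, we have $\sum_{m=2}^{m'}D^m\le D^2/(1-D)$. Parseval's identity now gives

$$\sum_{m\ge1}\mathbb E\psi(S_m)\le\frac{2W+1}{2}\cdot\frac1{2\pi}\int_{-\pi}^\pi D(\xi)^2d\xi=\frac12 .$$

Hence $|\mathbb E[E]|\le t/2$.

By [11, Lemma 3], $\Pr(S_m=0)=O(1/(W\sqrt m))$. Since $\mathbb E\psi(S_m)^2\le2\Pr(S_m=0)$, the variance of $E$ is $O(t\sqrt n/W)$. Bernstein's inequality yields

$$\Pr(|E|\ge t)\le2\exp\Big(-\Omega\Big(\frac{t}{1+\sqrt n/W}\Big)\Big).$$

This is below $3^{-n}$ for a suitable $t=O(n+n^{3/2}/W)$, and the union bound applies. ∎

## III. A Lower Bound on the Number of Linear Forms

The constructions above devote separate equations to each prefix. A general circuit need not have this structure. Its gates may treat $X$ and $Y$ differently, and they may cancel one another. The next theorem shows that this freedom gains at most a polylogarithmic factor.

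**Theorem 4.** *Let $W\ge1$, let $a_j,b_j\in\{-W,\dots,W\}^n$, and let $\varphi_j:\mathbb Z\to\mathbb R$ be arbitrary functions. Put*

$$g(X,Y)=\sum_{j=1}^s\varphi_j(a_j^TX+b_j^TY).$$

*Suppose that the $j$-th term varies by at most $u_j$ over all inputs, and let $U\ge\max\{2,\sum_ju_j\}$. If*

$$g(X,Y)\ge g(X',Y')+1\quad\text{whenever } X>Y\text{ and }X'<Y',\tag{2}$$

*then, for an absolute constant $\gamma>0$,*

$$s\ge\frac{\gamma\,n^2}{\log^2(nW+1)\,\log^{12}U}.$$

We refer to the terms of $g$ as gates. Ignoring logarithmic factors, the plan is as follows. We divide the positions into about $\log U$ blocks. In one block, we hide the outcome of the comparison from all but about $s/n$ gates. If $s/n$ is well below $n$, we can hold those gates constant on the next, more significant block. They continue to vote according to the lower blocks, so the new block has to outvote them. This doubles the range of $g$ at every block, and the range soon exceeds $U$.

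Throughout this section, $\beta=\log(nW+1)$, and $\|\cdot\|$ is the $\ell_1$ norm of a signed measure. We use the following bound of Ehlich and Zeller and of Rivlin and Cheney, in the form given in [14].

**Lemma 1.** *Let $p$ be a real polynomial with $m_1\le p(i)\le m_2$ for $i=0,1,\dots,r$. If $|p'(x)|\ge A>0$ for some $x\in[0,r]$, then $\deg p\ge\sqrt{Ar/(A+m_2-m_1)}$.*

Fix an integer $d\ge1$ and put

$$r=6d^2,\qquad R=d+3,\qquad k=2rR,\qquad\delta=2^{1-d}.\tag{3}$$

Let $\Gamma$ be a disjoint union of groups $\Gamma_1,\dots,\Gamma_R$, each of size $r$. The *height* of a nonzero $\zeta\in\{0,1\}^\Gamma$ is the largest $h$ such that $\zeta$ is nonzero on $\Gamma_h$.

The next lemma converts a constant bound on distances into an exponentially small one. Its proof adapts Beigel's argument [3] from polynomials to convolutions.

**Lemma 2.** *For $j$ in a finite set and $c\in\Gamma$, let $\pi_{j,c,0}$ and $\pi_{j,c,1}$ be finitely supported distributions on $\mathbb Z$ such that*

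$$\sum_{c\in\Gamma}\|\pi_{j,c,1}-\pi_{j,c,0}\|^2\le\frac1{200}\quad\text{for every }j.\tag{4}$$

*Let $\Pi_j(\zeta)$ be the convolution of the $\pi_{j,c,\zeta_c}$ over $c\in\Gamma$. Then there are distributions $\lambda^+$ and $\lambda^-$, on vectors of even and odd height respectively, such that*

$$\big\|\mathbb E_{\lambda^+}\Pi_j(\zeta)-\mathbb E_{\lambda^-}\Pi_j(\zeta)\big\|\le\delta\quad\text{for every }j.$$

*Proof.* Suppose not. For signed measures $v_j$ on a common finite set, $\max_j\|v_j\|$ is the maximum of $\sum_j\langle f_j,v_j\rangle$ over real functions $f_j$ with $\sum_j\|f_j\|_\infty\le1$. By the Minimax Theorem, there is one such family for which

$$f(\zeta)=\sum_j\langle f_j,\Pi_j(\zeta)\rangle$$

is larger by at least $\delta$ on every vector of even height than on every vector of odd height. Note that $|f|\le1$. Subtracting a suitable constant gives a function $F$ with

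$$|F|\le2,\qquad(-1)^hF(\zeta)\ge2^{-d}\quad\text{for all }\zeta\text{ of height }h.\tag{5}$$

We claim that, for each $h\le R$, some $\zeta$ of height $h$ has $|F(\zeta)|\ge2^{h-1-d}$. For $h=R$, this contradicts $|F|\le2$.

The case $h=1$ follows from (5). Let $\zeta$ satisfy the claim for $h-1$, and put $A=|F(\zeta)|\ge2^{-d}$. For $v\in\{0,1\}^{\Gamma_h}$, define $Q(v)=(-1)^hF(\zeta+v)$. Then $Q(0)=-A$, and $Q(v)\ge2^{-d}$ for $v\ne0$. It suffices to find $v$ with $Q(v)\ge2A$, so assume that there is none.

Write $\pi_{j,c,v_c}=\pi_{j,c,0}+v_c\Delta_{j,c}$ and expand the convolutions. This expresses $Q$ as a multilinear polynomial. The $\ell_1$ norm is submultiplicative under convolution. Hence, for $S\ne\emptyset$, the coefficient of $\prod_{c\in S}v_c$ has absolute value at most

$$\sum_j\|f_j\|_\infty\prod_{c\in S}\|\Delta_{j,c}\|.$$

By (4) and the Cauchy–Schwarz inequality, $\sum_{c\in\Gamma_h}\|\Delta_{j,c}\|\le\sqrt{r/200}<d/(2e)$. The terms of degree above $d$ therefore have total absolute value at most

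$$\sum_{i>d}\frac1{i!}\Big(\frac d{2e}\Big)^i\le\sum_{i>d}2^{-i}=2^{-d}.$$

Delete these terms and average over all $v$ of Hamming weight $i$. The result is a polynomial $p(i)$ of degree at most $d$, since a monomial of degree $m$ averages to $\binom im/\binom rm$. We have $p(0)=-A$ and $0\le p(i)\le3A$ for $1\le i\le r$. In particular, $p'\ge A$ somewhere in $[0,1]$. Lemma 1 gives $d\ge\sqrt{r/5}>d$, a contradiction. ∎

A *block* is an interval $B$ of positions. We write $X_B,Y_B$ for the inputs restricted to $B$, and we compare them as binary integers. The *contribution* of $B$ to gate $j$ is $\sum_{i\in B}(a_{ji}x_i+b_{ji}y_i)$.

**Lemma 3.** *Let $B$ be a block of $kL$ positions, where $L\ge1$, and let $J$ be a set of at most $L/(96\beta)$ gates. There are distributions $\mu^+,\mu^0,\mu^-$, supported on $X_B>Y_B$, on $X_B=Y_B$ and on $X_B<Y_B$ respectively, and a set $J'$ of at most $6400\,k\beta s/L$ gates, such that:*

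1. *For $j\in J$, the contribution of $B$ to gate $j$ takes a single value on the union of the three supports.*
2. *For $j\notin J'$, the laws of this contribution under $\mu^+$ and $\mu^-$ are within $\delta$ in the $\ell_1$ norm.*

*Proof.* Write the positions of $B$ row by row in an array with $L$ rows and $k$ columns, starting with the most significant one.

*Step 1: Holding the gates of $J$ constant.* For a column $c$ and $v\in\{0,1\}^L$, let $T_{j,c}(v)$ be the pair of inner products of $v$ with the parts of $a_j$ and $b_j$ in that column. This pair takes at most $(nW+1)^2=2^{2\beta}$ values. By the Pigeonhole Principle, there is a set $S_c\subseteq\{0,1\}^L$ on which $T_{j,c}$ is constant for every $j\in J$, with

$$\log|S_c|\ge L-2\beta|J|\ge L-L/48 .$$

In all three distributions, column $c$ of $X$ and column $c$ of $Y$ will lie in $S_c$. This guarantees the first property. For $\mu^0$, take any single such input with $X_B=Y_B$.

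*Step 2: Choosing a row.* Let $Z^c$ be uniform on $S_c$. The chain rules for entropy and mutual information give

$$\sum_{l=1}^L\big(1-H(Z^c_l\mid Z^c_{<l})\big)\le\frac L{48},\qquad
\sum_{l=1}^LI\big(T_{j,c}(Z^c);Z^c_l\mid Z^c_{<l}\big)\le2\beta.\tag{6}$$

Choose a row $l$ uniformly. For every column, draw a prefix $\rho_c$ from the law of $Z^c_{<l}$. Call the column *free* if

$$\tfrac14\le\Pr(Z^c_l=1\mid Z^c_{<l}=\rho_c)\le\tfrac34,$$

and put $I_{j,c}=I\big(T_{j,c}(Z^c);Z^c_l\mid Z^c_{<l}=\rho_c\big)$.

In a column that is not free, the conditional entropy of $Z^c_l$ is below $5/6$. By (6), this happens with probability at most $1/8$. By Markov's inequality, at least $k/2$ columns are free with probability at least $3/4$. Similarly, with probability at least $1/2$,

$$\sum_{j,c}I_{j,c}\le4k\beta s/L.$$

Fix $l$ and the prefixes so that both events occur. The set

$$J'=\Big\{j:\sum_cI_{j,c}>\frac1{1600}\Big\}$$

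then has the required size.

For a free column $c$ and $\epsilon\in\{0,1\}$, let $\nu_{c,\epsilon}$ be the law of $Z^c$ given $Z^c_{<l}=\rho_c$ and $Z^c_l=\epsilon$. Let $P_\epsilon$ be the law of $T_{j,c}$ under $\nu_{c,\epsilon}$, and let $p_\epsilon=\Pr(Z^c_l=\epsilon\mid Z^c_{<l}=\rho_c)$. The quantity $I_{j,c}$ is the average divergence of $P_\epsilon$ from $p_0P_0+p_1P_1$. Pinsker's inequality gives

$$I_{j,c}\ge\frac{p_0p_1^2+p_1p_0^2}{2\ln2}\,\|P_0-P_1\|^2\ge\frac18\|P_0-P_1\|^2.\tag{7}$$

*Step 3: Deciding the comparison in row $l$.* Let $\Gamma$ consist of $k/2=rR$ free columns. Split them into $\Gamma_1,\dots,\Gamma_R$ from right to left, so that $\Gamma_R$ is the most significant group. For $\zeta\in\{0,1\}^\Gamma$, define a distribution $\mu_\zeta$ with independent columns as follows.

If $c\notin\Gamma$, column $c$ of both $X$ and $Y$ is one fixed element of $S_c$. If $c\in\Gamma_h$, column $c$ of $X$ and column $c$ of $Y$ are drawn independently, with laws

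$$\begin{cases}(\nu_{c,0},\nu_{c,0})&\text{if }\zeta_c=0,\\(\nu_{c,1},\nu_{c,0})&\text{if }\zeta_c=1\text{ and }h\text{ is even},\\(\nu_{c,0},\nu_{c,1})&\text{if }\zeta_c=1\text{ and }h\text{ is odd}.\end{cases}$$

The two inputs agree in all rows above $l$. In row $l$, they differ exactly in the columns with $\zeta_c=1$. Hence $X_B>Y_B$ if $\zeta$ has even height, and $X_B<Y_B$ if it has odd height, whatever the lower rows contain.

Let $\pi_{j,c,\zeta_c}$ be the law of the contribution of column $c\in\Gamma$ to gate $j$. The contribution of $B$ then has law $\Pi_j(\zeta)$, up to a shift that does not depend on $\zeta$. A column contributes a sum of two independent terms, one from $X$ and one from $Y$. Changing $\zeta_c$ changes the law of only one of them, and that term is a coordinate of $T_{j,c}$. Therefore (7) implies

$$\|\pi_{j,c,1}-\pi_{j,c,0}\|^2\le8I_{j,c}.$$

Thus (4) holds for all $j\notin J'$. Apply Lemma 2 to these gates, and let $\mu^\pm$ be the mixture of the $\mu_\zeta$ with $\zeta$ drawn from $\lambda^\pm$. ∎

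We now apply Lemma 3 to one block after another.

*Proof of Theorem 4.* Put $K=\lceil\log U\rceil+2$ and $d=\lceil\log(8KU)\rceil$. Take $k$ and $\delta$ from (3), so that $\delta\le1/(4KU)$, and let $L=\lfloor n/(Kk)\rfloor$. Since $Kk=O(\log^4U)$, it suffices to prove

$$s=\Omega\Big(\frac{n^2}{(Kk)^3\beta^2}\Big).$$

If $L=0$, this follows from $s\ge1$. Otherwise $L\ge n/(2Kk)$, and it is enough to derive a contradiction from

$$K\cdot\frac{6400\,k\beta s}{L}\le\frac L{96\beta}.\tag{8}$$

Take disjoint blocks $B_1,\dots,B_K$ of $kL$ positions each, in **increasing** order of significance. Set all other input bits to 0. Let $J_0=\emptyset$. For $h=1,\dots,K$, apply Lemma 3 to $B_h$ and $J_{h-1}$. Call the resulting distributions $\mu_h^+,\mu_h^0,\mu_h^-$, and put $J_h=J_{h-1}\cup J'$. By (8), the size condition of the lemma holds at every step.

For $\sigma\in\{+,0,-\}^K$, draw the blocks independently, with $B_h$ drawn from $\mu_h^{\sigma_h}$. Let $G_j(\sigma)$ be the expected value of gate $j$, and let $G=\sum_jG_j$. We omit trailing zeros of $\sigma$. By Lemma 3 and the independence of the blocks:

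- If $j\in J_h$, then $G_j$ does not depend on $\sigma_{h+1}$.
- If $j\notin J_h$, then changing one of $\sigma_1,\dots,\sigma_h$ from $+$ to $-$ changes $G_j$ by at most $\delta u_j$.

Write $+^h$ and $-^h$ for strings of $h$ equal signs. Define

$$D_h=G(+^h)-G(-^h),\qquad D_h^\tau=G(+^h,\tau)-G(-^h,\tau)\quad(\tau\in\{+,-\},\ h<K).$$

A gate in $J_h$ contributes the same amount to $D_h$ and to $D_h^\tau$. Any other gate contributes at most $h\delta u_j$ in absolute value to each of them. Hence

$$D_h^\tau\ge D_h-2h\delta U\ge D_h-\tfrac12 .$$

On the other hand, we have the identity

$$D_{h+1}=D_h^++D_h^-+\big[G(-^h,+)-G(+^h,-)\big].$$

In the bracket, block $B_{h+1}$ decides the comparison. The first term is an average over inputs with $X>Y$, and the second is an average over inputs with $X<Y$. By (2), the bracket is at least 1. It follows that $D_{h+1}\ge2D_h$.

Since $D_1\ge1$ by (2), we obtain $D_K\ge2^{K-1}\ge2U$. But $g$ varies by at most $U$, so $D_K\le U$. This is a contradiction. ∎

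We have not optimized the exponent 12. Some dependence on $U$ is necessary, because a top gate with unrestricted weights can compute COMP from $2n$ gates that copy the inputs.

## IV. Applications to Neural Circuits

We first translate Sections II and III into statements about COMP.

**Theorem 5.** *Every depth-2 circuit for COMP with weight size $W$ and top weight at most $U$, where $U\ge2$, has size*

$$\Omega\Big(\frac{n^2}{\log^2(nW+1)\log^{12}U}\Big).$$

*Conversely, COMP has depth-2 circuits whose top gate has weights $\pm1$, with each of the following parameters:*

1. *size $O(n^2/\log^2W)$ and weight size at most $W$, whenever $256n^4\le W\le2^n$;*
2. *size $O(n^2+n^{5/2}/W)$ and weight size at most $W$, for every integer $W\ge1$;*
3. *size $O(n^{2+\epsilon})$ and weight size $n^{O(1/\epsilon)}$, constructible in polynomial time for each fixed $0<\epsilon\le1$.*

*Proof.* The sum at the top gate is at least 0 when $X>Y$ and at most $-1$ when $X<Y$. Theorem 4 applies with $u_j=|c_j|$ and gives the lower bound.

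Next, take a PEQ matrix with step $q$, multiplicity $t$ and entries bounded by $M$. For a row $(l,k)$, put

$$S=a_{l,k}^Tz_{\le l},\qquad E_l=\sum_{l<i\le\min(l+q,n)}2^{l+q-i}z_i .$$

Since $|E_l|<2^q$,

$$\mathbb 1\{S=0\text{ and }E_l<0\}=\mathbb 1\{S\ge0\}-\mathbb 1\{2^qS+E_l\ge0\}.\tag{9}$$

If $X<Y$, the first nonzero $E_l$ is negative, and (9) equals 1 for all $t$ rows with this $l$. If $X\ge Y$, then (9) can equal 1 only at a false alarm. Thus $X\ge Y$ exactly when the sum of (9) over all rows is at most $t-1$. The circuit has size $2t\lceil n/q\rceil$ and weight size at most $2^qM$. Part 1 follows from Theorem 1 with $q=\lfloor\frac12\log W\rfloor$ and $M=2^q$. Part 3 follows from Theorem 2 with $r=\lceil1/\epsilon\rceil$.

For part 2, take the rows from Theorem 3. The sum (1) is nonnegative exactly when $X\ge Y$. For any integers $S$ and $u$,

$$z_{l+1}\mathbb 1\{S=u\}=\mathbb 1\{S+x_{l+1}\ge u+1\}-\mathbb 1\{S+y_{l+1}\ge u+1\}.$$

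Hence (1) is a signed sum of $4nt$ threshold gates of weight size at most $W$. ∎

**Corollary 5.1.** *Fix $C\ge3$ and let $\sqrt n\le W\le2^n$. The minimum size of a depth-2 circuit for COMP with weight size at most $W$ and top weight at most $n^C$ is $(n/\log W)^2$, up to a factor $\log^{O(1)}n$.*

The same holds for the leading carry of $n$-bit addition, since $X+(2^n-1-Y)\ge2^n$ exactly when $X>Y$.

We turn to arbitrary threshold functions. As in [6], [9], [2], we examine the weighted sum at every scale and reduce it modulo a small number. Two observations lower the size. As in Section II, we count false alarms over all scales together. We also choose residues with mean zero, so that only $O(\sqrt n)$ multiples of the modulus matter, and each gate guesses one of them.

A *modular gate* tests whether $[a^TX+a_0]_P$ lies in a given interval.

**Theorem 6.** *Every threshold function of $n$ variables has a depth-2 circuit of size $O(n^{5/2})$ and weight size $O(n^3)$ whose top gate has weights $\pm1$. If the first layer consists of modular gates, size $O(n^2)$ suffices with the same weight bounds.*

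*Proof.* Put $x_0=1$ and $m=n+1$. Every threshold function has integer weights and bias of magnitude $2^{O(n\log n)}$ [13]. After doubling the affine form and adding 1, we may write the function as $\mathbb 1\{F(X)>0\}$, where

$$F(X)=\sum_{i=0}^nw_ix_i,\qquad1\le|F(X)|<m^N,\qquad N=O(n).$$

Let $T=5m^2$ and $P=64NT=O(n^3)$.

*Modular gates.* For a scale $l\in\{0,\dots,N-1\}$, draw a real number $\omega$ uniformly from $[2m^{1-l},4m^{1-l}]$. Let $a_i\in\{0,\dots,P-1\}$ be the residue of an integer nearest to $\omega w_i$. The test is

$$m\le\Big[\sum_{i=0}^na_ix_i\Big]_P\le T.\tag{10}$$

The sum in (10) is congruent modulo $P$ to an integer within $m/2$ of $\omega F(X)$.

If $m^l\le F(X)<m^{l+1}$, then $2m\le\omega F(X)<4m^2$, and the test always passes.

If $F(X)<0$, the test can pass only if $\omega|F(X)|\in[jP-2T,jP]$ for some integer $j\ge1$. The variable $\omega|F(X)|$ is uniform on an interval of the form $[A,2A]$. Since $jP-2T\ge jP/2$, only $j\le4A/P$ can occur. The test therefore passes with probability at most

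$$\frac{4A}P\cdot\frac{2T}A=\frac1{8N}.$$

Take $t$ independent tests at each scale. An input with $F(X)>0$ passes at least $t$ tests. An input with $F(X)<0$ passes at most $t/8$ in expectation, so it passes $t$ or more with probability at most $(e/8)^t<2^{-t}$. For $t=n$, a union bound over the inputs gives a correct circuit with $Nt=O(n^2)$ modular gates.

*Threshold gates.* Modify each test independently as follows. For each $i$ independently, let $\tilde a_i=a_i-P$ with probability $a_i/P$, and let $\tilde a_i=a_i$ otherwise. Given $\omega$, the sum $S=\sum_i\tilde a_ix_i$ has mean 0 and variance at most $mP^2/4$. By Chebyshev's inequality, $|S|\le P\sqrt m$ with probability at least $3/4$.

Draw an integer $\kappa$ uniformly with $|\kappa|\le\lceil\sqrt m\rceil$, and put $p=1/(2\lceil\sqrt m\rceil+1)$. The new test is

$$\kappa P+m\le S\le\kappa P+T.$$

It is a difference of two threshold gates with weights at most $P$. It passes exactly when (10) holds and $\kappa=\lfloor S/P\rfloor$.

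With $t$ tests at each scale, the expected number of passed tests is at least $3tp/4$ if $F(X)>0$, and at most $tp/8$ if $F(X)<0$. Let the top gate accept when at least $tp/2$ tests pass. By the Chernoff bound, a fixed input is misclassified with probability $e^{-\Omega(tp)}$. This is below $2^{-n}$ for some $t=O(n^{3/2})$. The resulting size is $2Nt=O(n^{5/2})$. ∎

Theorem 4 covers modular gates. For these gates, the worst-case cost of simulating a threshold function with small weights is thus $n^2$ up to polylogarithmic factors, and COMP is a hardest case.

Finally, the lower bound extends to networks with real weights and activations such as ReLU or the logistic function.

**Theorem 7.** *Fix an integer $C\ge1$. Consider a network*

$$\sum_{j=1}^sc_j\,\phi_j(a_j^TX+b_j^TY+\theta_j)$$

*with 1-Lipschitz activations $\phi_j$, arbitrary biases, and real weights of magnitude at most $n^C$. If its values on $X>Y$ exceed its values on $X<Y$ by at least $n^{-C}$, then $s=\Omega(n^2/\log^{14}n)$.*

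*Proof.* We may assume $s\le n^2$. Round each first-layer weight to the nearest multiple of $1/M$, where $M=4n^{2C+3}$. Every output changes by at most $s\cdot n^C\cdot n/M\le n^{-C}/4$. After multiplication by $2n^C$, the new network satisfies (2). Each of its terms is a function of an integer linear form with small coefficients, and varies by $n^{O(1)}$ over all inputs. Theorem 4 applies with $W,U=n^{O(1)}$. ∎

## V. Conclusion

We determined the size of small-weight depth-2 circuits for COMP up to polylogarithmic factors, together with its dependence on the weight size from $\sqrt n$ to $2^n$. COMP needs nearly $n^2$ gates in depth 2, although EQUALITY in depth 2 and COMP in depth 3 need at most a linear number. For arbitrary threshold functions, the cost is also $n^2$ with modular gates, and it lies between $n^2$ and $n^{5/2}$ with threshold gates, up to polylogarithmic factors. Closing this last gap remains open, as does the same gap for COMP with ternary weights. A larger lower bound for general threshold functions would have to use the shape of the activation, which our argument ignores.
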